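# UNIFORM IMPROVEMENT OF SATURATED FACTORIAL DESIGNS FOR CDNA MICROARRAY EXPERIMENTS WITH MANY FACTORS

Claude

*Autonomous unpublished manuscript*

Under the baseline parametrization, Banerjee and Mukerjee (2008) found saturated microarray designs that minimize the variance of every factorial effect at once. We ask how many extra slides are needed to reduce all these variances to at most a fixed fraction $\rho$ of their saturated minima, assuming uncorrelated homoscedastic observations and letting the number of factors $n$ grow. For the $2^n$ factorial, with $v=2^n$, matching lower bounds and constructions reveal three regimes. If $\frac12<\rho<1$, the answer is $v\exp\{-(\frac12+o(1))(3L^2n\log^2n)^{1/3}\}$, where $L=-\log(2-2\rho)$. If $\rho=\frac12$, it has exact order $v/(n\log n)^{1/2}$. If $\rho<\frac12$, it is asymptotic to an explicit multiple of $v$. In particular, replicating the optimal saturated design uses asymptotically twice as many slides as its precision requires. For $s^n$ factorials with fixed $s\ge3$, the logarithm of the answer is found to two terms. These results hold both without dye effects and with unrestricted dye effects.

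**1. Introduction.** A cDNA microarray slide compares two cell populations, so a microarray design is a block design with blocks of size two. When the populations have a factorial structure and each factor has a control level, it is natural to define the factorial effects relative to these levels. This baseline parametrization is nonorthogonal, and its good designs differ from the classical ones.

Yang and Speed (2002) discussed the resulting design problem. Glonek and Solomon (2004) and Sanchez and Glonek (2009) computed admissible designs for small factorials. Banerjee and Mukerjee (2008), hereafter BM, solved the saturated case for all factorials. With $v$ treatment combinations, $v-1$ slides and unit error variance, they showed that an effect involving $u$ factors has variance at least $2^{u-1}$, and that a single design attains all these bounds. They proved a parallel result for dye-swapped designs. For larger numbers of slides they proposed augmenting a saturated design, and left the analytical theory open.

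Zhang and Mukerjee (2013) subsequently combined approximate theory with a stepwise search and obtained highly efficient nonsaturated designs for particular factorials, under a weighted sum of variances. For pairwise contrasts of unstructured treatments, designs with low replication have been studied by Bailey and Cameron (2011), Johnson and Walters (2022) and Bailey and Mukerjee (2026), among others. None of this work determines the cost of improving on BM in their own strong sense, that is, for each factorial effect individually. The following example shows the difficulty.

EXAMPLE 1. For the $2^2$ factorial, the optimal saturated design has three slides and variances $1,1,2$. The loop through $00,10,11,01$ has four slides and variances $\frac34,\frac34,1$, so one extra slide improves everything. For the $2^3$ factorial, the saturated minima are $1$, $2$ and $4$ for effects of orders one, two and three. The loop through
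$$000,\ 100,\ 110,\ 010,\ 011,\ 111,\ 101,\ 001$$
again has one extra slide. It gives variance $2$ for the three-factor interaction and $\frac32$ for each two-factor interaction. The main effects, however, have variances $\frac78,\frac{15}8,\frac78$. Thus a long loop can halve one variance while nearly doubling another.

We determine, for large $n$, how this conflict is best resolved. A vanishing proportion of extra slides turns out to be enough to halve every variance in the $2^n$ factorial, and no smaller constant fraction can be reached in this way. Augmenting the designs of BM cannot achieve any constant reduction so cheaply.

Section 2 describes the models and the criterion. Section 3 extends the variance bounds of BM to any number of slides. The main result, on two-level factorials, is in Section 4. Section 5 treats factors with more levels, Section 6 considers an additive dye effect, and Section 7 discusses limitations and open issues. All proofs are in the supplementary material that follows the text.

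**2. Experimental setup.**

2.1. *Parametrization and models.* The $v=s^n$ treatment combinations are the vectors $x\in\{0,\ldots,s-1\}^n$, with $0$ as the baseline level of each factor. Let $\tau_x$ be the effect of $x$ and $|x|$ its number of nonzero entries. For another such vector $S$, write $x\le S$, and say that $x$ is *under* $S$, if $x_i\in\{0,S_i\}$ for every $i$. The factorial effects are
$$\theta_S=\sum_{x\le S}(-1)^{|S|-|x|}\tau_x\qquad(S\ne0).$$

A slide $(x,y)$ has $x$ colored red and $y$ colored green. Observations from different slides are uncorrelated and have a common variance, taken to be $1$. We consider the two models of BM, indexed by $\kappa=1,2$.

*Model 1.* The observation from $(x,y)$ has mean $\tau_x-\tau_y$.

*Model 2.* It has mean $\beta_x^{(1)}-\beta_y^{(2)}$, where the $\beta$s are unrestricted and $\tau_x=\frac12(\beta_x^{(1)}+\beta_x^{(2)})$.

Results 2–6 of BM can be summarized as follows. Under Model $\kappa$, estimating all the $\theta$s requires at least $\kappa(v-1)$ slides. With exactly this number, the best linear unbiased estimators satisfy
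$$\operatorname{Var}(\hat\theta_S)\ge 2^{|S|-1}/\kappa. \tag{1}$$
Let $d_0$ compare each $x\neq0$ with the combination obtained by changing its first nonzero entry to $0$. Equality holds in (1) for every $S$ under $d_0$ if $\kappa=1$, and under its dye-swapped version $d_0^{\rm swap}$ if $\kappa=2$.

2.2. *Design criterion.* For $0<\rho<1$, call a design a *$\rho$-design* if all the $\theta$s are estimable and
$$\operatorname{Var}(\hat\theta_S)\le\rho\,2^{|S|-1}/\kappa\qquad\text{for every }S\ne0 .$$
Such a design improves on the saturated optimum by the factor $\rho$ under every nonnegative weighting of the variances. Let $N(\rho)$ be the least number of slides in a $\rho$-design, and let
$$k(\rho)=N(\rho)-\kappa(v-1)$$
be the number of extra slides. All limits are taken as $n\to\infty$ with $\rho$ and $s$ fixed. Logarithms are natural, and $\bar\Phi$ is the upper tail probability of the standard normal distribution.

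**3. A bound for arbitrary designs.** A design is a graph whose edges are the slides. Under Model 1 its *nodes* are the $v$ treatment combinations. Under Model 2 there are $2v$ nodes, a red and a green copy of each combination. Notation such as $|x|$ or $x\le S$, applied to a node, refers to its treatment combination.

RESULT 1. *Consider a design with $\kappa(v-1)+k$ slides that keeps all the $\theta$s estimable under Model $\kappa$. There are a set $X$ of at most $2k$ nodes and a family $\mathcal P$ of at most $3k$ disjoint nonempty sets of nodes outside $X$ with the following property. For every $S\ne0$ and every set $A$ of nodes under $S$,*
$$\kappa^2\operatorname{Var}(\hat\theta_S)\ \ge\ \frac12|A\setminus X|-\frac14\sum_{P\in\mathcal P}\frac{|A\cap P|^2}{|P|}. \tag{2}$$

For $k=0$, taking all $\kappa2^{|S|}$ nodes under $S$ recovers (1). In general, the sets $P$ are the unbranched stretches of the graph that remain after pendant trees are removed. A stretch can save at most half of the contribution of its nodes. It saves an appreciable fraction only when an appreciable fraction of it lies under $S$.

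**4. Two-level factorials.**

4.1. *The three regimes.* For $0<\rho\le\frac12$, put
$$\psi(\rho)=\tfrac12\{2r+1-r(r+1)\rho\},\qquad r=\lfloor1/\rho\rfloor .$$
This is the continuous piecewise linear function with $\psi(1/r)=r/2$ for $r=2,3,\ldots.$

RESULT 2. *Let $s=2$. Under either model, the following hold for fixed $\rho$ as $n\to\infty$.*

(a) *If $\frac12<\rho<1$ and $L=-\log(2-2\rho)$, then*
$$k(\rho)=v\exp\Big\{-\big(\tfrac12+o(1)\big)\big(3L^2\,n\log^2n\big)^{1/3}\Big\}.$$

(b) *There are absolute constants $c,c'>0$ such that, for all large $n$,*
$$\frac{c\,v}{(n\log n)^{1/2}}\le k(\tfrac12)\le\frac{c'\,v}{(n\log n)^{1/2}}.$$

(c) *If $0<\rho<\frac12$, then $N(\rho)=\{\psi(\rho)+o(1)\}\kappa v$. The inequality $N(\rho)\ge\psi(\rho)\kappa v$ holds for every $n$.*

REMARK 1. By (a), for any fixed $\gamma<1$ and all large $n$, even $v^\gamma$ extra slides cannot lower all the bounds (1) by one percent. Yet a proportion of extra slides smaller than every power of $1/n$ lowers them all by 49 percent.

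REMARK 2. For fixed $r\ge2$, the $r$-fold replicate of the optimal saturated design is a $(1/r)$-design with $r\kappa(v-1)$ slides. By (b) and (c), asymptotically half this number is necessary and sufficient to match it on every effect.

4.2. *The designs.* The designs behind (a) and (b) consist mainly of long loops through the baseline combination. Combinations with unusually few nonzero entries are instead compared directly with the baseline, on several slides each.

An informal calculation explains the exponent in (a). An effect that omits $m$ factors depends mostly on combinations with about $(n-m)/2$ nonzero entries, and there are about $ve^{-m^2/(2n)}$ of these. By (2), members of a common loop should differ in no more than about $Ln/m$ factors. For $m$ near $n^{2/3}$, a set with this property has at most about $\exp\{Ln\log n/(3m)\}$ members. Each loop costs one extra slide, so the exponent should be
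$$\min_m\Big\{\frac{m^2}{2n}+\frac{Ln\log n}{3m}\Big\}=\tfrac12(3L^2n\log^2n)^{1/3}.$$

To attain this value, one must partition the combinations into sets of nearly the largest possible size. One must also order each set so that the inflation seen in Example 1 is negligible for every effect. We do this with a tiling based on Reed–Solomon codes, followed by randomization.

4.3. *Comparison with augmentation.* Section 4.3 of BM suggests adding slides to their optimal saturated designs. For uniform improvement with many two-level factors, this needs far more extra slides than necessary.

RESULT 3. *Let $s=2$ and $n\ge2$. Suppose a $\rho$-design contains $d_0$ under Model 1, or $d_0^{\rm swap}$ under Model 2, for some ordering of the factors. Then it has at least $\kappa(1-\rho)v/4$ extra slides.*

For every fixed $\rho\in[\frac12,1)$, the ratio of this number to $k(\rho)$ tends to infinity.

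**5. Factors with more than two levels.** When $s\ge3$, most of the combinations entering an effect have far fewer nonzero entries than a typical combination. Replicating only these is already nearly best possible on the logarithmic scale.

RESULT 4. *Fix $s\ge3$ and $0<\rho<1$, and define $z_\rho$ by $\bar\Phi(z_\rho)=\rho$. Under either model,*
$$\log k(\rho)=n\log\{2(s-1)^{1/2}\}+\tfrac12z_\rho\,n^{1/2}\log(s-1)+o(n^{1/2}).$$

Thus every constant reduction costs $v^{\gamma_s+o(1)}$ extra slides, where $\gamma_s=\log\{2(s-1)^{1/2}\}/\log s<1$. For instance, $\gamma_3\approx0.946$. The expansion shows no transition at $\rho=\frac12$, and it is attained by augmenting $d_0$ or $d_0^{\rm swap}$.

**6. Results under an additive dye effect.** In Section 6.2, BM also consider the reduced model in which the slide $(x,y)$ has mean $\tau_x-\tau_y+\eta$, with a single unknown dye effect $\eta$. Here $d_0^{\rm swap}$ uses $2(v-1)$ slides and has variances $2^{|S|-2}$. Almost half of these slides can be saved.

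RESULT 5. *Let $s=2$. Under the reduced model, the least number of slides in a design that estimates every $\theta_S$ at least as precisely as $d_0^{\rm swap}$ is $v+\Theta\{v/(n\log n)^{1/2}\}$.*

**7. Concluding remarks.**

7.1. *Scope.* Results 1 and 3 and the lower bound in Result 2(c) are finite-sample statements. The other results are asymptotic. The construction for Result 2 is probabilistic and takes effect only for very large $n$. It establishes the limits of uniform improvement, but is not a recipe for experiments with a few factors, where the method of Zhang and Mukerjee (2013) remains appropriate.

7.2. *Further open issues.* We have not shown that $k(\frac12)(n\log n)^{1/2}/v$ converges. Mixed-level factorials are not covered by Results 2 and 4. It would also be useful to have explicit systems of loops that realize a good part of the gain for moderate $n$.

## SUPPLEMENTARY MATERIAL: PROOFS

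We use two standard probability estimates.

- The average of $J$ independent variables, each confined to an interval of length $B$, exceeds its mean by $t>0$ or more with probability at most $\exp(-2Jt^2/B^2)$ [Hoeffding (1963)].
- A sum of $J$ independent symmetric signs exceeds $zJ^{1/2}$ with probability $(1+o(1))\bar\Phi(z)$ when $z\to\infty$ and $z=o(J^{1/6})$ [Feller (1968), Section VII.6].

For $s=2$ we identify treatment combinations and effects with subsets of $[n]=\{1,\ldots,n\}$. We write $\oplus$ for symmetric difference and put $\mu(x)=n-2|x|$.

**A. Proofs of Results 1 and 3.** We use the familiar description of estimators as flows; see Bailey and Cameron (2011). Put $c_S(x)=(-1)^{|x|}1[x\le S]$ and direct each slide from red to green. Let $Y_e$ be the observation from slide $e$. Then $\kappa^{-1}\sum f_eY_e$ is unbiased for $(-1)^{|S|}\theta_S$ exactly when $f$ has net outflow $c_S(x)$ at every node $x$. Therefore
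$$\kappa^2\operatorname{Var}(\hat\theta_S)=\min_f\sum_ef_e^2 \tag{3}$$
over these flows. We call $\sum f_e^2$ the *energy*. Under Model 1, a slide comparing a combination with itself is useless and is discarded.

*Proof of Result 1.* By estimability, each $c_S$ sums to zero over each component of the graph. The $c_S$ span all treatment contrasts, so a component contains the same number of copies of every combination. Hence there are at most $\kappa$ components. The cycle rank, namely edges minus nodes plus components, is thus at most $k$.

Repeatedly delete nodes of degree at most one, and call what remains the core. Every deleted edge is a bridge, so it carries an integer flow. Let $X$ consist of the nodes of degree at least three in the core, together with one node from each core component that is a cycle. The core splits into *threads*, which are paths with ends in $X$, possibly equal, and no interior node in $X$.

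A core component that is a cycle contributes one node to $X$ and one thread. Any other core component, of cycle rank $\gamma$, has $\sum(\deg-2)=2\gamma-2$. It contributes some number $j\le2\gamma-2$ of nodes to $X$, and $j+\gamma-1\le3\gamma$ threads. Let $\mathcal P$ be the family of nonempty interiors of threads. Then $|X|\le2k$ and $|\mathcal P|\le3k$.

Take any flow in (3), and charge $f_e^2/2$ to each end of $e$. At a node of $A$ outside the core, all flows are integers and not all vanish, so the charge is at least $\frac12$.

Now orient a thread with interior $P$ consistently. Its flows are congruent modulo $1$. Let $\alpha\le\frac12$ be their common distance from the integers. Every node of $P$ has charge at least $\alpha^2$. At a node of $A\cap P$, either an edge outside the core carries a nonzero integer, or the two thread flows are different. The charge is at least $\frac12+\alpha^2$ in the first case and at least $\frac12\{\alpha^2+(1-\alpha)^2\}$ in the second. Both are at least $\frac12-\alpha+\alpha^2$. So the total charge on $P$ is at least
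$$\tfrac12|A\cap P|-\alpha|A\cap P|+\alpha^2|P|\ \ge\ \tfrac12|A\cap P|-\frac{|A\cap P|^2}{4|P|}.$$
Summing the charges gives (2). $\square$

*Proof of Result 3.* In the graph of $d_0$ or $d_0^{\rm swap}$, the $\kappa v/2$ nodes whose first entry is $1$ have degree one, and no two of them are adjacent. After $k$ slides are added, at least $\kappa v/2-2k$ of them still have degree one. For $S=[n]$, each of these forces a flow of $\pm1$ on its own slide. By (3), $\kappa v/2-2k\le\rho\kappa v/2$. $\square$

**B. Lower bounds in Result 2.** The first lemma is a hypercontractive estimate, proved by the two-point method of Bonami (1970). Finer bounds on close pairs in subsets of the cube are in Kirshner and Samorodnitsky (2019). We prove the simple version needed here. Norms in this section refer to counting measure.

LEMMA 1. *For $0<D\le n$ and nonnegative functions $f,g$ on $\{0,1\}^n$,*
$$\sum_{|x\oplus y|\le D}f(x)g(y)\le(n/D)^{D/4}e^{601D}\|f\|_{4/3}\|g\|_{4/3}.$$

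*Proof.* Let $z=(D/n)^{1/4}$. For $0\le t\le1$, expansion and the inequality $28zt^3\le3t^4+(7z)^4$ give
$$(1+zt^3)^4+(z+t^3)^4\le1+t^{12}+2z^4+28zt^3\le(1+2403z^4)(1+t^4)^3.$$
So the matrix with rows $(1,z)$ and $(z,1)$ has norm at most $e^{601z^4}$ from $\ell^{4/3}$ to $\ell^4$. Hölder's inequality and induction on the coordinates yield
$$\sum_{x,y}f(x)g(y)z^{|x\oplus y|}\le e^{601nz^4}\|f\|_{4/3}\|g\|_{4/3}.$$
Finally, $1[|x\oplus y|\le D]\le z^{|x\oplus y|-D}$. $\square$

Consider a $\rho$-design with $k$ extra slides. Let $S$ contain each factor independently with probability $1-\epsilon$, where $0<\epsilon<1$, and let $A$ be the set of all nodes under $S$. Then
$$p(x)=E\{1[x\le S]/|A|\}=(\kappa v)^{-1}(1-\epsilon)^{|x|}(1+\epsilon)^{n-|x|}$$
is a probability distribution on the nodes. Under $p$, the variable $\mu(x)$ is a sum of $n$ independent signs and has mean $\epsilon n$. Moreover,
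$$E\{1[x,y\le S]/|A|\}=\{p(x)p(y)\}^{1/2}\Big(\frac{1-\epsilon}{1+\epsilon}\Big)^{|x\oplus y|/2}\le\frac{p(x)+p(y)}2e^{-\epsilon|x\oplus y|}.$$
For nonempty $S$, the left side of (2) is at most $\rho|A|/2$. Multiply (2) by $4/|A|$ and take expectations, allowing for the probability $\epsilon^n$ that $S$ is empty. This gives
$$2-2\rho\le2\epsilon^n+2p(X)+\sum_{P\in\mathcal P}\frac1{|P|}\sum_{x,y\in P}p(x)e^{-\epsilon|x\oplus y|}. \tag{4}$$

*Part* (a). Fix $\delta>0$, and take
$$\epsilon=\{L\log n/(3n)\}^{1/3},\qquad D=(1+\delta)L/\epsilon.$$
Put $f(x)=p(x)1[\mu(x)\le\epsilon n+n^{3/5}]$. By Hoeffding's inequality, $f$ has total mass $1-o(1)$. Since
$$\kappa v\,p(x)=(1-\epsilon^2)^{n/2}\{(1+\epsilon)/(1-\epsilon)\}^{\mu(x)/2},$$
we have $f\le p^*$, where $p^*=v^{-1}\exp\{(\frac12+o(1))n\epsilon^2\}$.

Pairs with $|x\oplus y|>D$ contribute at most $e^{-(1+\delta)L}$ to (4). For the other pairs, regard the nodes as points of $\{0,1\}^{n+1}$, with the last coordinate recording the dye. Apply Lemma 1 with $n+1$ and $D+1$. Its constant, say $\Lambda$, satisfies
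$$\log\Lambda^2=(\tfrac13+o(1))D\log n=(1+\delta+o(1))n\epsilon^2.$$
Using $\|f1_P\|_{4/3}\le|P|^{1/4}\|f1_P\|_2$, we obtain
$$\frac1{|P|}\sum_{x,y\in P}f(x)1[|x\oplus y|\le D]\le\Lambda\|f1_P\|_2\le\Lambda\{p^*p(P)\}^{1/2}.$$
By (4) and the Cauchy–Schwarz inequality,
$$e^{-L}-e^{-(1+\delta)L}-o(1)\le4kp^*+\Lambda(3kp^*)^{1/2}.$$
Hence $kp^*\Lambda^2$ is bounded away from zero, and $\log(v/k)\le(\frac32+\delta+o(1))n\epsilon^2$. Since $\frac32n\epsilon^2=\frac12(3L^2n\log^2n)^{1/3}$, letting $\delta\to0$ proves the lower bound.

*Part* (b). Take $\epsilon=(n\log n)^{-1/2}$. Let $X'$ be the union of $X$ and all $P\in\mathcal P$ with $|P|\le3$, so that $|X'|\le11k$. If $|P|\ge4$ and $x\in P$, at least half of the $y\in P$ have $|x\oplus y|\ge1$. The average of $e^{-\epsilon|x\oplus y|}$ over $y\in P$ is then at most $1-\epsilon/4$. So (4) gives $p(X')\ge\epsilon/8-\epsilon^n$.

Outside a set of $p$-probability at most $1/n$, we have $\mu(x)\le\epsilon n+(2n\log n)^{1/2}$. For such $x$ and large $n$, $p(x)\le v^{-1}e^{\epsilon\mu(x)}\le5/v$. Therefore $55k/v\ge\epsilon/8-\epsilon^n-1/n$, as required.

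*Part* (c). Let the design have $N$ slides, and take $S=[n]$. By the Cauchy–Schwarz inequality, a node of degree $j$ receives charge at least $1/(2j)$. Since $(j-r)(j-r-1)\ge0$ for integers $j$,
$$\frac1j\ge\frac{2r+1-j}{r(r+1)},\qquad\text{with equality for }j=r,\,r+1. \tag{5}$$
Summing over the nodes gives $\rho\kappa v\ge\{(2r+1)\kappa v-2N\}/\{r(r+1)\}$, that is, $N\ge\psi(\rho)\kappa v$. $\square$

**C. A tiling of the cube.** For $0\le\epsilon\le1$, let the $\xi_i$ be independent signs with $\Pr(\xi_i=1)=\epsilon/2$, and put $\xi^x=\prod_{i\in x}\xi_i$. For a family $A$ of sets, define
$$\|A\|_\epsilon^2=E\Big(\sum_{x\in A}\xi^x\Big)^2=\sum_{x,y\in A}(\epsilon-1)^{|x\oplus y|}. \tag{6}$$
The quantity $\|A\|_\epsilon$ is at most $|A|$ and is invariant under translation by $\oplus$. It is subadditive over disjoint unions and multiplicative over products on disjoint sets of coordinates. For the family $2^H$ of all subsets of $H$, we have $\|2^H\|_\epsilon^2=(2\epsilon)^{|H|}$.

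We need large tiles for which both (6) and the average distance between members are small. The next lemma supplies cancellation at a bounded cost in average distance. It uses divided differences on sparse nodes, a device familiar from dual polynomials for the OR function [Špalek (2008)].

LEMMA 2. *For each integer $t\ge1$ there is a finite set $Q$, with $|Q|\ge t$, having the following property. For every sufficiently large power of two $b$, there is a list of $b$ subsets $q$ of $Q$, with repetitions allowed, whose average size is at most $13$ and for which*
$$\sum_q(-1)^{|q|}1[U\subseteq q]=0\qquad(U\subseteq Q,\ |U|<t). \tag{7}$$

*Proof.* For $0\le i\le t$, put $j_i=(3^i-1)/2$, which has the parity of $i$. Let $|Q|=j_t$. Choose $i$ with probability $\nu_i$ proportional to $1/\prod_{l\ne i}|j_i-j_l|$, and then choose a uniform $j_i$-subset $q$ of $Q$.

Given $i$, the probability that $U\subseteq q$ is a polynomial of degree $|U|$ in $j_i$. A divided difference of order $t$ annihilates polynomials of smaller degree. Hence $E\{(-1)^{|q|}1[U\subseteq q]\}=0$ for $|U|<t$. Next,
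$$\prod_{l\ne i}|3^i-3^l|=3^{t(t+1)/2+i(i-1)/2}\prod_{l\ne i}(1-3^{-|i-l|}),$$
and the last product lies in $[\frac14,1]$. Thus $\nu_i\le\nu_i/\nu_0\le4\cdot3^{-i(i-1)/2}$, and $E|q|\le4\sum_{i\ge1}j_i3^{-i(i-1)/2}<12$.

The probabilities are rational, so this distribution is realized by a list whose length $b_0$ is a multiple of $2^t$. Take $\lfloor b/b_0\rfloor$ copies of it. Fill the remaining places, fewer than $b_0$, with copies of the list of all subsets of a fixed $t$-subset of $Q$. That list also satisfies (7). $\square$

LEMMA 3. *For each $0<\delta<1$ there are an integer $a\ge1$ and a constant $C$ with the following property. For every sufficiently large power of two $b$, there are a set $H$ with $|H|\le Cb$ and a partition of $2^H$ into tiles such that:*

(i) *each tile has between $b^a$ and $Cb^a$ members, and diameter at most $C$;*

(ii) *if $x$ is uniform on $2^H$ and $y$ is uniform on the tile of $x$, then $E|x\oplus y|\le(2+\delta)a$;*

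(iii) *each tile $T$ satisfies $\|T\|_\epsilon^2\le C\epsilon(1+b\epsilon^2)^{2a}$ for $0\le\epsilon\le1$.*

*Proof.* Put $h=\lceil(2+\delta/2)a\rceil\ge2a+1$, and fix $a$ so large that
$$h+26+(6a+1)\Pr\{\operatorname{Bin}(h,\tfrac12)<a\}\le(2+\delta)a. \tag{8}$$
This is possible because the probability decreases exponentially in $a$. Let $t=4a+1$, and let $\mathbb F$ be the field of order $b$. Index the list in Lemma 2 as $q(\beta)$, $\beta\in\mathbb F$.

Let $\mathcal R$ be the Reed–Solomon code whose words $u=(u_0,\ldots,u_h)$ are the values, at $h+1$ distinct points of $\mathbb F$, of the polynomials of degree less than $a$. Any $a$ coordinates take each possible set of values exactly once.

Choose $w_1,\ldots,w_h\in\mathbb F^a$ so that $u\mapsto\sum_{i\in W}u_iw_i$ is a bijection from $\mathcal R$ to $\mathbb F^a$ for every $W\subseteq[h]$ with $|W|\ge a$. To see that this is possible, note that the determinant for a given $W$ is a polynomial of degree at most $a$ in the entries of the $w_i$. It is not identically zero, since we may take $a$ of the $w_i$, $i\in W$, to be a basis and the others zero. The product of all these determinants has degree at most $a2^h<b$, so it is nonzero somewhere. In particular, $w_1,\ldots,w_a$ form a basis.

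*The tiles.* Let $H$ be the disjoint union of $[h]\times\mathbb F$ and $Q$. For $x\subseteq H$, let $W(x)$ be the set of $i$ for which $x$ contains an odd number of points $(i,\beta)$, and let $\sigma(x)=\sum_{(i,\beta)\in x}\beta w_i$. Both maps are additive with respect to $\oplus$. Define
$$T^+=\big\{\{(i,u_i):i\in W\}\cup q(u_0):\ u\in\mathcal R,\ W\subseteq[h],\ |W|\ge a\big\}.$$
The map $x\mapsto(W(x),\sigma(x))$ sends $T^+$ bijectively onto the pairs with $|W|\ge a$. As in syndrome decoding, the translates of $T^+$ by the kernel of this map therefore partition $\{x:|W(x)|\ge a\}$.

For the remaining points, fix a $t$-subset $Q'$ of $Q$ and put
$$T^-=\big\{\{(1,\beta_1),\ldots,(a,\beta_a)\}\cup U:\ \beta_1,\ldots,\beta_a\in\mathbb F,\ U\subseteq Q'\big\}.$$
The additive map $x\mapsto(\sigma(x),x\cap Q')$ sends $T^-$ bijectively onto $\mathbb F^a\times2^{Q'}$. The translates of $T^-$ by its kernel partition $2^H$, and $W(x)$ is constant on each translate. Keep those with $|W(x)|<a$. This completes the partition, and (i) is clear.

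*Distances.* For uniform $x$, the set $W(x)$ is uniform on $2^{[h]}$. Within a translate of $T^+$, bound $|x\oplus y|$ by the sum of the sizes of the two corresponding members of $T^+$. These tiles contribute at most $2(h/2+13)$ to $E|x\oplus y|$. The diameter of $T^-$ is at most $2a+t=6a+1$. So (8) gives (ii).

*Cancellation.* The product form of $T^-$ gives $\|T^-\|_\epsilon^2\le b^{2a}(2\epsilon)^{4a+1}$. For $T^+$, write $1+\xi_i=\epsilon+\zeta_i$, so that $E\zeta_i=0$ and $E\zeta_i^2\le2\epsilon$. Expanding $\prod_{i\le h}(1+\xi_{(i,u_i)})$ in two ways shows that $\sum_{x\in T^+}\xi^x=\Sigma_1+\Sigma_2$, where
$$\Sigma_1=\sum_{|W|\ge a}\sum_{u}\xi^{q(u_0)}\epsilon^{h-|W|}\prod_{i\in W}\zeta_{(i,u_i)},$$
$$\Sigma_2=\sum_{|W|<a}\sum_u\xi^{q(u_0)}\Big\{\epsilon^{h-|W|}\prod_{i\in W}\zeta_{(i,u_i)}-\prod_{i\in W}\xi_{(i,u_i)}\Big\}.$$

In $\Sigma_1$, different pairs $(W,u)$ involve different sets of $\zeta$s. The terms are therefore orthogonal, and
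$$E\Sigma_1^2\le b^a(\epsilon^2+2\epsilon)^h\le3^hb^a\epsilon^{2a+1}.$$

In $\Sigma_2$, the coordinate $u_0$ is equidistributed given $(u_i)_{i\in W}$. Hence $\Sigma_2$ vanishes whenever $\sum_\beta\xi^{q(\beta)}$ does. Now
$$\xi^q=(-1)^{|q|}\prod_{i\in Q:\ \xi_i=1}(1-2\cdot1[i\in q]).$$
By (7), that sum vanishes unless at least $t$ of the $\xi_i$, $i\in Q$, equal $1$. This event has probability $O(\epsilon^t)$. Since always $|\Sigma_2|=O(b^a)$, we get $E\Sigma_2^2=O(b^{2a}\epsilon^{4a+1})$. The implied constants depend only on $\delta$, and (iii) follows. $\square$

**D. Construction of the designs.** Fix $0<\delta<1$ and $0<\rho_0\le\frac12$. Take $a$ and $C$ from Lemma 3, and define the constants
$$\lambda=(2+2\delta)a,\qquad h_0=8a+20,\qquad r=\lfloor1/\rho_0\rfloor,\qquad R=4(r+1).$$
Let $b$ be the largest power of two not exceeding $n^{2/3}/\log n$, and put
$$G=\lfloor n^{1/3}\rfloor,\qquad m_1=n^{2/3}\log n,\qquad\omega=2(h_0+CG)=O(n^{1/3}).$$
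The symbols $E_S$ and $\Pr_S$ refer to a uniformly chosen $x\subseteq S$. If $m=n-|S|$, then $\mu(x)-m$ is a sum of $|S|$ independent symmetric signs.

LEMMA 4. *There is a constant $C_1$ such that the following holds for all large $n$. For every $0\le M\le m_1/2$ and every nonincreasing function $g:\mathbb R\to\{1,\ldots,G\}$, there is a design under Model 1 whose number of slides $N$ satisfies*
$$N/v\le\psi(\rho_0)+e_n+E_{[n]}\,b^{-ag(\mu(x)+\omega)}+R\Pr\nolimits_{[n]}\{\mu(x)>M-\omega\}, \tag{9}$$
*where $e_n=0$ if $\rho_0=\frac12$ and $e_n=1/n$ otherwise. For each nonempty $S$, with $m=n-|S|$, the ratio $\operatorname{Var}(\hat\theta_S)/2^{|S|-1}$ is at most $\rho_0$ if $m>m_1$. If $m\le m_1$, it is at most*
$$\rho_0+\tfrac12E_S\big\{1-e^{-\lambda mg(\mu(x))/n}\big\}+C_1\Big(\frac mn+\frac1b\Big)-\frac2R\Pr\nolimits_S\{\mu(x)>M\}. \tag{10}$$
*If $\rho_0=\frac12$, every combination appears an even number of times.*

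*Proof. Step 1: cells.* Split $[n]$ into $Z$ and $Y$, with $|Z|=\lceil n^{3/4}\rceil$. In $Y$, choose disjoint sets $H_0,H_1,\ldots,H_G$, where $|H_0|=h_0$ and the others are copies of $H$. There is room because $CbG=o(n)$. Fix $i_0\in H_0$.

A *cell of depth* $l$, for $1\le l\le G$, is a subfamily of $2^Y$ of the form
$$2^{H_0}\times T_1\times\cdots\times T_l\times\{\text{a fixed subset of the remaining coordinates}\},$$
where $T_i$ is a tile of $2^{H_i}$. The cells of each depth partition $2^Y$, and these partitions are nested. A cell of depth $l$ has diameter at most $\omega/2$. Its size is at least $b^{al}$ and at most
$$\ell_*=2^{h_0}(Cb^a)^G=\exp\{O(n^{1/3}\log n)\}.$$
Call the copies of $2^{H_0}$ in a cell its *runs*. Fix an order on each tile, and order the runs lexicographically, with $T_1$ varying fastest.

*Step 2: the design.* For $V\subseteq Z$, call $\{x:x\cap Z=V\}$ a *fiber*. Independently for each fiber, make three independent choices: a uniform permutation $\pi$ of $Y$, a uniform $y_0\subseteq Y$, and $j\in\{r,r+1\}$ with $E(1/j)=\rho_0$. By (5), $Ej=2\psi(\rho_0)$. Transfer the cells and ordered runs to the fiber by the map $x\mapsto V\cup(\pi x\oplus y_0)$.

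Introduce an auxiliary node $*$. For each cell of depth $G$, let $\mu^*$ be the maximum of $\mu$ on it. Its members satisfy $\mu(x)\le\mu^*\le\mu(x)+\omega$.

If $\mu^*>M$, join each member to $*$ by $R$ slides. Otherwise split the cell into cells of depth $g(\mu^*)$. List each of these as $x_1,\ldots,x_\ell$, run by run. Within a run, use consecutive pairs that differ only in the factor $\pi(i_0)$, with the member of even size first. Form the loop $*,x_1,\ldots,x_\ell,*$, using $j-1$ slides for each link within a pair and one slide for every other link. This takes $j\ell/2+1$ slides.

Finally, identify $*$ with the baseline combination and discard self-comparisons.

The number of loops is the sum of $1/\ell$ over their members. Hence (9) holds with half the average of the $j$s in place of $\psi(\rho_0)+e_n$. If $\rho_0=\frac12$, then $j=2$ always, and all degrees are even.

*Step 3: flows.* Fix a nonempty $S$. Before the identification, a flow with net outflow $c_S(x)$ at each combination has net outflow zero at $*$. So it yields a valid flow in (3) after the identification.

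A member joined directly to $*$ needs energy $1/R$ if it lies under $S$, and none otherwise. On a loop, put $F_i=\sum_{l\le i}c_S(x_l)$ for $0\le i\le\ell$. For any real $t$, we may send $F_i-t$ along the $i$th link, dividing it equally among parallel slides. Let $\mathcal E_V$ be the total energy in fiber $V$ when $t$ is chosen optimally on each loop. Taking $t=0$ shows that a loop needs energy at most $\ell_*^2$ per member under $S$.

Suppose $m>m_1$. Members of loops have $\mu(x)\le M$, and
$$\Pr\nolimits_S\{\mu(x)\le M\}\le\exp(-n^{1/3}\log^2n/8)=o(\ell_*^{-2}).$$
The variance ratio is thus at most $2/R+o(1)\le\rho_0$, whatever the random choices.

From now on let $m\le m_1$. Only fibers with $V\subseteq S$ contribute. Consider a loop in such a fiber, and let $\phi$ be the proportion of its members under $S$.

If $\pi(i_0)\in S$, each pair lies either wholly under $S$ or wholly outside. Then $F_i=1$ on the links within the former pairs, and $F_i=0$ on all other links. The choice $t=\phi/j$ gives energy
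$$t^2+\frac{\ell(jt^2-2\phi t+\phi)}{2(j-1)}=\frac{\phi^2}{j^2}+\phi\ell\Big\{\frac1{2j}+\frac{1-\phi}{2j(j-1)}\Big\}\le\phi\ell\Big\{\frac1{2j}+\frac{1-\phi}4+\frac1b\Big\}.$$

If $\pi(i_0)\notin S$, take $t=0$. Write $F_i=F_i'+F_i''$, where $F_i'$ is the sum over the runs completed by step $i$. A run with $w$ members under $S$ contributes at most $2^{h_0}w^2\le4^{h_0}w$ to $\sum(F_i'')^2$. The energy is therefore at most $2\cdot4^{h_0}\phi\ell+2\sum_{i=1}^\ell(F_i')^2$.

For $x\le S$, let $\phi(x)$ be the proportion under $S$ of the cell of depth $g(\mu(x))$ containing $x$. Because cells are products, this proportion is nonincreasing in the depth. If $x$ lies on a loop, that loop has depth $g(\mu^*)\le g(\mu(x))$, so its proportion is at least $\phi(x)$. Also, $\mu(x)>M$ forces $x$ to be joined directly to $*$, and $1/R\le1/(2j)-1/R$. Combining the cases,
$$\mathcal E_V\le\sum_x\Big\{\frac1{2j}+\frac{1-\phi(x)}4+\frac1b+2\cdot4^{h_0}1[\pi(i_0)\notin S]-\frac{1[\mu(x)>M]}R\Big\}+2\Xi. \tag{11}$$
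Here $x$ ranges over the $2^{|S\cap Y|}$ members of the fiber under $S$. The term $\Xi$ is the sum of $\sum_i(F_i')^2$ over all cells of all depths in the fiber, whether or not they are used as loops.

*Step 4: expectations.* Put $m'=|Y\setminus S|$ and $\epsilon=m'/|Y|\le2m/n$. Then $\Pr\{\pi(i_0)\notin S\}=\epsilon$.

Fix $x$ in (11). Its preimage $x'\in2^Y$ is uniform and independent of $\pi$. Choose $y'$ uniformly in the cell of depth $g(\mu(x))$ containing $x'$, and put $\Delta=x'\oplus y'$. The image of $y'$ is $x\oplus\pi\Delta$, so $E\phi(x)=\Pr(\pi\Delta\subseteq S)$. The set $\Delta$ is independent of $\pi$ and has at most $\omega$ elements. Hence, for large $n$,
$$\Pr(\pi\Delta\subseteq S\mid\Delta)\ge\Big(1-\frac m{|Y|-\omega}\Big)^{|\Delta|}\ge\exp\Big(-\frac{2+2\delta}{2+\delta}\cdot\frac{m|\Delta|}n\Big).$$
By Lemma 3(ii), $E|\Delta|\le h_0+(2+\delta)ag(\mu(x))$. Jensen's inequality gives
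$$E\phi(x)\ge e^{-\lambda mg(\mu(x))/n}-2h_0m/n. \tag{12}$$

We next bound $E\Xi$. Since $\epsilon\le2n^{-1/3}\log n$ and $b\epsilon^2\le4\log n$, Lemma 3(iii) shows that $\|T\|_\epsilon\le1$ for every tile when $n$ is large. Each $F_i'$ is the sum of $c_S$ over the image of a nonrandom family $A\subseteq2^Y$. By the lexicographic order, $A$ is a disjoint union of at most $G$ families of the form
$$2^{H_0}\times T_1\times\cdots\times T_{l-1}\times T_l'\times\{\text{one point}\},\qquad T_l'\subseteq T_l.$$
Consequently, for large $n$,
$$\|A\|_\epsilon^2\le(2\epsilon)^{h_0}(GCb^a)^2\le n^{-h_0/4}n^{2a+1}=n^{-4}.$$

For $U\subseteq Y$, put
$$\Psi(U)=\sum_{x,y\in A}(-1)^{|x\oplus y|}1[x\oplus y\subseteq U].$$
Grouping the members of $A$ by their parts outside $U$ expresses $\Psi(U)$ as a sum of squares, so $\Psi\ge0$. Averaging over $y_0$ gives
$$E\{(F_i')^2\mid\pi\}=2^{-m'}\Psi(\pi^{-1}(S\cap Y)).$$
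Suppose instead that $U$ contains each element of $Y$ independently with probability $1-\epsilon$. Then $E\Psi(U)=\|A\|_\epsilon^2$ by (6). The most likely value of $|Y\setminus U|$ is $m'$, so this value has probability at least $1/(|Y|+1)\ge1/n$. Conditionally on it, $U$ is distributed as $\pi^{-1}(S\cap Y)$. Thus $E(F_i')^2\le2^{-m'}n^{-3}$. Summing over $G$ depths and $2^{|Y|}$ positions,
$$E\Xi\le2^{|S\cap Y|}n^{-2}. \tag{13}$$

Let $\bar{\mathcal E}_S$ be the average of $\mathcal E_V/2^{|S\cap Y|}$ over $V\subseteq S\cap Z$. The variance ratio is at most $2\bar{\mathcal E}_S$. By (11)–(13), $2E\bar{\mathcal E}_S$ is bounded by (10) for a suitable constant $C_1$.

*Step 5: all effects at once.* The quantity $\bar{\mathcal E}_S$ averages at least $2^{|Z|-m_1}$ independent variables in $[0,\ell_*^2]$. It exceeds its mean by $1/n$ with probability at most
$$\exp\{-2^{|Z|-m_1}/(n^2\ell_*^4)\}=o(2^{-n}).$$
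Similarly, the average of the $j$s exceeds its mean by $1/n$ with probability $o(1)$. There are fewer than $2^n$ effects, so some realization avoids all these events. Increasing $C_1$ absorbs the error $2/n$ and completes the proof. $\square$

**E. Upper bounds in Result 2.** It suffices to treat Model 1. Indeed, under Model 2, half the difference between the observations on $(x,y)$ and $(y,x)$ has mean $\tau_x-\tau_y$ and variance $\frac12$. So dye-swapping turns a $\rho$-design for Model 1 into a $\rho$-design for Model 2, and doubles both the number of slides and the number of extra slides.

*Part* (a). Fix $0<L'<L$. Apply Lemma 4 with $\rho_0=\frac12$, $M=n^{2/3}(\log n)^{1/2}$ and
$$g(\mu)=\min\{G,\lceil L'n/(\lambda\mu)\rceil\}\quad(\mu>0),\qquad g(\mu)=G\quad(\mu\le0).$$
Uniformly in $m\le m_1$, we have $|\mu(x)-m|\le n^{3/5}$ with $\Pr_S$-probability $1-o(1)$. On this event,
$$mg(\mu(x))\le\mu(x)g(\mu(x))+n^{3/5}G\le L'n/\lambda+o(n).$$
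So (10) is at most $1-\frac12e^{-L'}+o(1)$. For large $n$ this is less than $1-\frac12e^{-L}=\rho$, and the design is a $\rho$-design.

To count its slides, put
$$B=\frac{aL'n\log b}\lambda=(1+o(1))\frac{L'n\log n}{3(1+\delta)}.$$
For $u>0$ we have $b^{-ag(u)}\le b^{-aG}+e^{-B/u}$. Any value $\mu$ of $\mu(x)$ has $\Pr_{[n]}$-probability at most $e^{-\mu^2/(2n)}$. If $-\omega<\mu\le M$ and $u=\mu+\omega$, then
$$\frac{\mu^2}{2n}+\frac Bu\ge\frac{u^2}{2n}+\frac Bu-\frac{u\omega}n\ge\frac32\Big(\frac{B^2}n\Big)^{1/3}-O\{(\log n)^{1/2}\},$$
by the inequality of arithmetic and geometric means. Hence (9) gives, for large $n$,
$$N/v-1\le b^{-aG}+(R+1)e^{-(M-\omega)^2/(2n)}+n^2\exp\{-\tfrac32(B^2/n)^{1/3}\}.$$
The first two terms are at most $\exp(-c\,n^{1/3}\log n)$ for some $c>0$, and are negligible compared with the third. Letting $L'\uparrow L$ and $\delta\downarrow0$ gives the exponent $\frac12(3L^2n\log^2n)^{1/3}$.

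*Part* (b). Take $\delta=\rho_0=\frac12$ and $g\equiv1$, so that $R=12$. For a constant $C_2$ not depending on $M$, the bound (10) is at most
$$\tfrac12+C_2(m/n+1/b)-\tfrac16\Pr\nolimits_S\{\mu(x)>M\}. \tag{14}$$
Let $K=30C_2$ and $M=zn^{1/2}$, where $\bar\Phi(z)=K(n\log n)^{-1/2}$. Then $z\sim(\log n)^{1/2}$. Put $t=m/n^{1/2}$.

If $t\le z/2$, the normal approximation gives $\Pr_S\{\mu(x)>M\}\sim\bar\Phi(z-t)$ uniformly. Also,
$$\bar\Phi(z-t)\ge e^{tz-t^2/2}\bar\Phi(z)\ge(1+tz/2)\bar\Phi(z).$$
For large $n$, the probability in (14) is therefore at least $(K/5)(1/b+m/n)$, and (14) is at most $\frac12$.

That probability is nondecreasing in $m$. For $t>z/2$ it is thus at least $n^{-1/8+o(1)}$, which exceeds $6C_2(m_1/n+1/b)$. So (14) is again at most $\frac12$, and we have a $\frac12$-design.

Finally, $(M-\omega)/n^{1/2}=z-O(n^{-1/6})$. Hence (9) gives
$$N/v\le1+1/b+(12+o(1))\bar\Phi(z)=1+O\{(n\log n)^{-1/2}\}.$$

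*Part* (c). Take $\delta=\frac12$, any $\rho_0<\rho$, $g\equiv1$ and $M=m_1/2$. All variance ratios are at most $\rho_0+o(1)$, and $N/v\le\psi(\rho_0)+o(1)$. Let $\rho_0\uparrow\rho$ and use the continuity of $\psi$. This completes the proof of Result 2. $\square$

**F. Proofs of Results 4 and 5.**

*Proof of Result 4.* For fixed $z$, put $w=(n+zn^{1/2})/2$.

First let $z>z_\rho$. Write $x^-$ for the result of changing the first nonzero entry of $x$ to $0$. In $d_0$, replace each slide $(x,x^-)$ with $|x|\le w$ by $n$ copies. If $i$ is the first nonzero position of $S$, then $\theta_S$ is a signed sum of the $2^{|S|-1}$ differences $\tau_x-\tau_{x^-}$ with $x\le S$ and $x_i\ne0$. Under Model 1, therefore,
$$\operatorname{Var}(\hat\theta_S)/2^{|S|-1}\le1/n+\Pr\{1+\operatorname{Bin}(n-1,\tfrac12)>w\}\to\bar\Phi(z)<\rho.$$
Dye-swapping handles Model 2. Thus $k(\rho)\le\kappa n2^n(s-1)^w$ for large $n$.

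Now let $z<z_\rho$, and consider a $\rho$-design with $k$ extra slides. Choose $S$ uniformly from $\{1,\ldots,s-1\}^n$, and let $A$ consist of the nodes $x\le S$ with $|x|>w$. Put
$$p(x)=\frac{\Pr(x\in A)}{\kappa2^n}=\frac{(s-1)^{-|x|}\,1[|x|>w]}{\kappa2^n}.$$
The total mass of $p$ tends to $\bar\Phi(z)>\rho$, and $p\le p^*=2^{-n}(s-1)^{-w}$.

Let $D(x,y)$ denote Hamming distance. The probability that both $x$ and $y$ lie under $S$ is either zero or $(s-1)^{-(|x|+|y|+D(x,y))/2}$. Since $s-1\ge2$,
$$\Pr(x,y\in A)/(\kappa2^n)\le\tfrac12\{p(x)+p(y)\}2^{-D(x,y)/2}.$$
Divide (2) by $\kappa2^{n-1}$ and take expectations to get
$$\bar\Phi(z)-\rho-o(1)\le2kp^*+\frac12\sum_{P\in\mathcal P}\frac1{|P|}\sum_{x,y\in P}p(x)2^{-D(x,y)/2}.$$
Pairs with $D(x,y)>\log n$ contribute $o(1)$. Each $x$ has at most $2(ns)^{\log n}$ nodes within distance $\log n$, so the other pairs contribute at most $3kp^*(ns)^{\log n}$. Hence
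$$k\ge2^n(s-1)^we^{-O(\log^2n)}.$$
Letting $z\to z_\rho$ from each side proves the result. $\square$

*Proof of Result 5.* An estimator that is unbiased under the reduced model is also unbiased under Model 1. So the lower bound follows from Result 2(b).

For the upper bound, take the Model 1 design constructed for Result 2(b). It is connected and all its degrees are even. Following Kerr and Churchill (2001), direct its slides along an Euler circuit, so that each combination is red as often as it is green. The column for $\eta$ in the design matrix is then orthogonal to all treatment columns. The variances therefore equal those under Model 1, which are at most $2^{|S|-2}$. $\square$
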